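# Model Predictive Control with Exact Preview: A Short Proof of Recursive Feasibility and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Fang and Chen on model predictive control (MPC) of constrained nonlinear systems with exact disturbance preview, quadratic costs and robust terminal conditions. The disturbance penalty in the cost does not influence the controller, so it may be replaced by a negative term. With a suitable term, lengthening a plan never increases its cost. This gives recursive feasibility. When the state weight is positive definite and the terminal set is a neighbourhood of the origin, it also reduces input-to-state stability (ISS) to a geometric series. No ISS-Lyapunov theorem and no continuity of the value function are used. The original statement omits these two conditions, and counterexamples show that it is false if either is simply dropped. For the remaining weights and terminal sets, ISS is proved whenever the two cost bounds invoked in the original proof hold.

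## I. Introduction

Model predictive control (MPC) computes each input by solving a constrained finite-horizon problem. Without disturbance, a terminal cost and a terminal set lead to a short stability analysis [1], [2]. With disturbance, the analysis depends on what the controller knows in advance.

In one line of work, only a bound on the disturbance is known. Min-max MPC optimises against the worst case, and its stability is studied with input-to-state stability (ISS) Lyapunov functions [3] and their regional or practical variants [4]–[6].

In a second line of work, a preview is available. Baldivieso Monasterios and Trodden [7] treat constrained linear systems, using continuity of the value function. Lin et al. [8] obtain ISS for linear time-varying systems and long horizons from perturbation bounds. Fang and Chen [9] treat constrained nonlinear systems and arbitrary horizons, and Fang, Chen and Liu [10] add feedforward action to the terminal law.

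The stability proof in [9] augments the state with the preview. It bounds the value function from above and below, and derives an ISS-Lyapunov inequality, so that the conclusion rests on the theory in [3]. The upper bound compares the disturbed and undisturbed problems through a continuity estimate. That estimate can fail, because a helpful disturbance may be the only reason why a state is feasible (Example 1).

This paper avoids the comparison and the ISS-Lyapunov theory. Its contributions are the following.

(1) One lemma gives recursive feasibility under the assumptions of [9]. If $Q>0$ and the terminal set is a neighbourhood of the origin, the same lemma gives ISS with an explicit exponential rate (Theorems 1 and 2).

(2) For any $Q\ge0$ and any terminal set allowed in [9], the argument gives ISS whenever the two cost bounds invoked in that paper hold (Theorem 3). Every case reached by the original argument is therefore covered.

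(3) Read literally, with no such condition, [9, Theorem 2] is false (Examples 2 and 3).

The individual tools are known. Appending the terminal input, monotonicity in the horizon, and exponential decay from quadratic bounds are classical for undisturbed MPC [1], [2]. A recent study of the link between horizon monotonicity, feasibility and descent is [11]. Cost bounds are extended beyond the terminal set by compactness in [2], [4], and explicit trajectory bounds for min-max MPC appear in [6]. Negative disturbance terms in the stage cost come from min-max MPC [1], [5], where they change the controller. Changing the cost only for the analysis is familiar from economic MPC [12]. The observation made here is that, under exact preview, the negative term leaves the controller unchanged and lets the undisturbed argument apply directly.

Section II states the problem, and Section III contains the whole proof of Theorems 1 and 2. Section IV discusses the constants and other designs. Section V gives the examples, and Section VI concludes.

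*Notations:* $\|\cdot\|$ is the Euclidean norm and $\|x\|_P^2=x^TPx$. A $\mathcal K_\infty$-function is a continuous, strictly increasing, unbounded function on $[0,\infty)$ that vanishes at $0$. A $\mathcal{KL}$-function $\beta(s,k)$ is continuous and strictly increasing in $s$, vanishes at $s=0$, and decreases to $0$ as $k\to\infty$. Equation numbers quoted from [9] refer to its arXiv version.

## II. Problem Formulation

### A. Controlled plant

The plant is

$$x(k+1)=f(x(k),u(k),w(k)), \tag{1}$$

with constraints $x(k)\in\mathbb X\subseteq\mathbb R^n$ and $u(k)\in\mathbb U\subseteq\mathbb R^m$, and disturbance $w(k)\in\mathbb W\subseteq\mathbb R^q$. The horizon is $N\ge1$. The first three assumptions are those of [9].

*Assumption 1.* Each of $\mathbb X$, $\mathbb U$, $\mathbb W$ is a compact convex neighbourhood of the origin.

*Assumption 2.* On $\mathbb X\times\mathbb U\times\mathbb W$, the map $f$ is continuous and $\|f(x,u,w)-f(x,u,0)\|\le\delta_1(\|w\|)$, where $\delta_1\in\mathcal K_\infty$.

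*Assumption 3.* At time $k$ the controller knows $x(k)$ and $\mathbf w(k)=(w(k),\dots,w(k+N-1))$.

The preview is exact, as in [9, eq. (7) and Conclusions]. Write $z(k)=(x(k),\mathbf w(k))$ and $\bar w=\sup_{j\ge0}\|w(j)\|$.

### B. Definitions

*Definition 1.* The closed loop is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

$$\|x(k)\|\le\beta(\|x(0)\|,k)+\gamma(\bar w),\qquad k\ge0, \tag{2}$$

for every disturbance sequence in $\mathbb W$ and every $x(0)$ for which the MPC problem is feasible at time $0$.

Replacing $x$ by $z$ on both sides of (2) gives an equivalent property. Indeed, $\|x(k)\|\le\|z(k)\|\le\|x(k)\|+\sqrt N\bar w$ and $\beta(a+b,k)\le\beta(2a,k)+\beta(2b,0)$.

## III. MPC Framework with Disturbance Preview

### A. Design of the MPC algorithm

Fix a terminal set $\mathbb X_f\subseteq\mathbb X$ and symmetric weights $Q,P\ge0$ and $R,S>0$. Put

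$$\ell(x,u)=\|x\|_Q^2+\|u\|_R^2,\qquad V_f(x)=\|x\|_P^2 .$$

A *plan of length* $j\in\{0,\dots,N\}$ *at time* $k$ is a sequence $v_0,\dots,v_{j-1}\in\mathbb U$ whose predicted states

$$\xi_0=x(k),\qquad \xi_{i+1}=f(\xi_i,v_i,w(k+i))$$

lie in $\mathbb X$ and end at $\xi_j\in\mathbb X_f$. In particular, the empty sequence is a plan exactly when $x(k)\in\mathbb X_f$.

The algorithm of [9] solves

$$V_N^0(z(k))=\min_{\text{plans of length }N}\ \sum_{i=0}^{N-1}\Big(\ell(\xi_i,v_i)+\|w(k+i)\|_S^2\Big)+V_f(\xi_N) \tag{3}$$

and applies the first input $u(k)$ of a minimiser. Ties may be broken arbitrarily. As in [9], the minimum is understood to be attained whenever (3) is feasible. For closed $\mathbb X_f$ this follows from compactness and continuity.

### B. Design of terminal conditions

*Assumption 4.* Each $x\in\mathbb X_f$ admits an input $u_f\in\mathbb U$ with $f(x,u_f,w)\in\mathbb X_f$ for all $w\in\mathbb W$ and

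$$\ell(x,u_f)+V_f(f(x,u_f,0))\le V_f(x). \tag{4}$$

This is weaker than [9, Assumption 4], which also subtracts a margin $\sigma_1(\|x\|)$, with $\sigma_1\in\mathcal K_\infty$, from the right side.

Let $L>0$ be a Lipschitz constant of $V_f$ on the bounded set $\mathbb X_f$, and put $d_k=L\,\delta_1(\|w(k)\|)$. Define the *net cost* of a plan of length $j$ at time $k$ as

$$\sum_{i=0}^{j-1}\big(\ell(\xi_i,v_i)-d_{k+i}\big)+V_f(\xi_j). \tag{5}$$

For $j=N$, this differs from the cost in (3) by a quantity that does not depend on the plan. The controller therefore minimises the net cost over plans of length $N$. Denote this minimum, which may be negative, by $J_k$.

*Lemma 1.* Let Assumptions 1–4 hold. If a plan of any length $j\le N$ exists at time $k$, then (3) is feasible, and $J_k$ is at most the net cost of that plan.

*Proof:* If $j<N$, append the input $u_f$ that Assumption 4 provides at $\xi_j$. This gives a plan of length $j+1$, and the net cost changes by

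$$\ell(\xi_j,u_f)+\big[V_f(f(\xi_j,u_f,w(k+j)))-d_{k+j}\big]-V_f(\xi_j).$$

By Assumption 2 and the choice of $L$, the bracket is at most $V_f(f(\xi_j,u_f,0))$. By (4), the change is at most $0$. Repeat until the length is $N$. ∎

The one-step estimate in this proof corresponds to [9, eq. (15)].

### C. Theoretical analysis

Lemma 1 is used twice: for the tail of the previous plan, and for the empty plan.

*Theorem 1.* Let Assumptions 1–4 hold, and let (3) be feasible at time $0$. Then (3) is feasible at every time. Moreover, with $\ell_k=\ell(x(k),u(k))$,

$$J_{k+1}\le J_k-\ell_k+d_k. \tag{6}$$

*Proof:* Delete the first input of the plan selected at time $k$. Since the preview is exact, what remains is a plan of length $N-1$ at time $k+1$. Its net cost is $J_k-\ell_k+d_k$. Apply Lemma 1 and induction on $k$. ∎

Stability needs a condition that is not listed in [9]; see Remark 1.

*Assumption 5.* $Q>0$, and $\mathbb X_f$ is a neighbourhood of the origin.

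No plan has net cost above the finite number $M=N\max_{\mathbb X\times\mathbb U}\ell+\sup_{\mathbb X_f}V_f$. Under Assumption 5, every sufficiently large $C>1$ satisfies

$$C\|x\|_Q^2\ge V_f(x)\ \text{ for }x\in\mathbb X_f,\qquad C\|x\|_Q^2\ge M\ \text{ for }x\notin\mathbb X_f. \tag{7}$$

Fix such a $C$, and put $\rho=1-1/C\in(0,1)$.

*Theorem 2.* Under Assumptions 1–5, the closed loop is ISS. More precisely, from every feasible initial condition,

$$\|x(k)\|_Q^2+\|u(k)\|_R^2\le C\rho^k\|x(0)\|_Q^2+(C+N)L\,\delta_1(\bar w),\qquad k\ge0. \tag{8}$$

*Proof:* If $x(k)\in\mathbb X_f$, Lemma 1 applied to the empty plan gives $J_k\le V_f(x(k))$. Otherwise, use $J_k\le M$. In both cases (7) yields

$$J_k\le C\|x(k)\|_Q^2\le C\ell_k .$$

Hence (6) implies

$$J_{k+1}\le\rho J_k+d_k. \tag{9}$$

Discarding nonnegative terms in (5) shows that $\ell_k\le J_k+d_k+\dots+d_{k+N-1}$. Iterating (9) therefore gives

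$$\ell_k\le\rho^kJ_0+\sum_{j=0}^{k-1}\rho^{k-1-j}d_j+\sum_{j=k}^{k+N-1}d_j. \tag{10}$$

Since $J_0\le C\|x(0)\|_Q^2$, $d_j\le L\delta_1(\bar w)$ and $\sum_{i\ge0}\rho^i=C$, this proves (8). Taking square roots gives (2) with

$$\beta(s,k)=\sqrt{\frac{C\lambda_{\max}(Q)}{\lambda_{\min}(Q)}}\;\rho^{k/2}s,\qquad \gamma(s)=\sqrt{\frac{(C+N)L\,\delta_1(s)}{\lambda_{\min}(Q)}}. \qquad∎$$

*Remark 1.* Assumption 5 makes explicit the standard conditions behind two steps of [9]. The lower bound [9, eq. (19)] is justified there by the quadratic form of the stage cost, which presupposes $Q>0$. The upper bound [9, eq. (20)] uses a textbook estimate, which requires the origin to be interior to $\mathbb X_f$ or a separate controllability hypothesis [2]. The terminal sets constructed in [9] are neighbourhoods of the origin, and its numerical example has $Q>0$.

*Remark 2.* Under Assumptions 1–5, the augmented state $z$ is also ISS when only the disturbances not previewed at time $0$ count as the input. Let $\bar w_N=\sup_{j\ge N}\|w(j)\|$. In (10), each $d_j$ with $j<N$ has weight at most $\rho^{k-N}$. Hence

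$$\|x(k)\|_Q^2\le\rho^{k-N}\Big(C\|x(0)\|_Q^2+NL\,\delta_1(\|\mathbf w(0)\|)\Big)+(C+N)L\,\delta_1(\bar w_N).$$

The preview itself satisfies $\|\mathbf w(k)\|\le\rho^{k-N}\|\mathbf w(0)\|+\sqrt N\,\bar w_N$.

## IV. The Implementation Issues

### A. The calculation of the constants

The net cost is used only in the analysis, so the online algorithm is that of [9]. The constants in (8) do not depend on $S$ or on a margin $\sigma_1$.

Suppose that $Q>0$ and that, as in [9], the terminal set is a polytope $\{x:|h_i^Tx|\le\varepsilon_i,\ i=1,\dots,p\}$ with all $\varepsilon_i>0$. Since $(h_i^Tx)^2\le(h_i^TQ^{-1}h_i)\|x\|_Q^2$, condition (7) holds for every $C>1$ with

$$CQ\ge P,\qquad C\ge M\max_i\frac{h_i^TQ^{-1}h_i}{\varepsilon_i^2}.$$

### B. Other weights and terminal sets

A design may violate Assumption 5 and still satisfy the two cost bounds invoked in [9]. These are the inequality preceding its eq. (19), and its eq. (20). The same recursion covers such designs.

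*Theorem 3.* Let Assumptions 1–4 hold. Suppose that there are $c_1,c_3\in\mathcal K_\infty$ such that every initially feasible closed-loop trajectory satisfies, for all $k$,

$$c_1(\|z(k)\|)\le\ell_k+\sum_{i=0}^{N-1}\|w(k+i)\|_S^2,\qquad V_N^0(z(k))\le c_3(\|z(k)\|). \tag{11}$$

Then the closed loop is ISS.

*Proof:* Put $\alpha=c_3\circ c_1^{-1}$, $\bar d=L\delta_1(\bar w)$ and $b=N\lambda_{\max}(S)\bar w^2$. By (11),

$$J_k\le V_N^0(z(k))\le\alpha(\ell_k+b).$$

Now let $C>1$ be arbitrary, and put $\rho=1-1/C$ and $e=\alpha(M/C+b)$. If $\ell_k\le M/C$, then $J_k\le e$. Otherwise, $J_k\le M<C\ell_k$. Thus $J_k-e\le C\ell_k$ in both cases, and by (6) the sequence $J_k-e$ satisfies (9). As in (10),

$$\ell_k\le\rho^kc_3(\|z(0)\|)+(C+N)\bar d+e.$$

Fix $k$, and let $s=c_3(\|z(0)\|)/(k+1)+\bar d+b$. Since $(k+1)\rho^k\le\sum_{i\ge0}\rho^i=C$,

$$c_1(\|z(k)\|)\le\ell_k+b\le(C+N)s+\alpha(M/C+s).$$

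Take $C=1+s^{-1/2}$, or let $C\to\infty$ if $s=0$. This gives $\|z(k)\|\le\phi(s)$ for the $\mathcal K_\infty$-function

$$\phi(s)=c_1^{-1}\big((N+1)s+\sqrt s+\alpha(M\sqrt s+s)\big).$$

Consequently,

$$\|z(k)\|\le\phi\!\left(\frac{2c_3(\|z(0)\|)}{k+1}\right)+\phi\big(2L\delta_1(\bar w)+2N\lambda_{\max}(S)\bar w^2\big),$$

which is (2) for $z$. ∎

## V. Illustrative Examples

All three examples are scalar, have $R=S=1$, and satisfy Assumptions 1–4 of [9] with the margin $\sigma_1(s)=s^2$.

*Example 1 (the disturbance makes the problem feasible).* Take $f=x+u+w$, $N=1$, $\mathbb X=[-3,3]$, $\mathbb U=\mathbb W=\mathbb X_f=[-1,1]$, $Q=1$, $P=3$ and $u_f=-x$.

For $0<\varepsilon\le1$, the state $2+\varepsilon$ is feasible with preview $-\varepsilon$ and infeasible with preview $0$. So $|V_N^0(x,\mathbf w)-V_N^0(x,0)|$ has no bound in terms of $\|\mathbf w\|$ on the feasible set, although such a bound is used in [9]. Theorem 2 applies with $\delta_1(s)=s$, $L=6$ and $C=M=13$, and gives

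$$x(k)^2\le13\,(12/13)^k\,x(0)^2+84\,\bar w .$$

*Example 2 ($Q\ge0$ is not enough).* Take $N=2$, $\mathbb X=[-1,1]$, $\mathbb U=[-2,2]$, $\mathbb W=\mathbb X_f=[-\tfrac12,\tfrac12]$, $Q=0$, $P=2$ and

$$f(x,u,w)=x^2\left|1-\frac{u^2}{1+w}\right|^{1/4}.$$

Assumption 2 holds with $\delta_1(s)=(8s)^{1/4}$. The terminal conditions hold with $u_f=0$, because $f(x,0,w)=x^2$ and $2x^4\le2x^2-x^2$ on $\mathbb X_f$.

Let $w(k)=\varepsilon2^{-k}$ with $0<\varepsilon\le\frac12$, and suppose that $x(k)=1$. Write $t_i=v_i^2/(1+w(k+i))\ge0$. Apart from the constant disturbance penalty, the cost in (3) is

$$(1+w(k))\,t_0+(1+w(k+1))\,t_1+2\,|1-t_0|\,|1-t_1|^{1/2}. \tag{12}$$

We have $t_0+t_1+|1-t_0|\,|1-t_1|^{1/2}\ge1$. This is clear if some $t_i\ge1$. Otherwise the left side is at least $t_0+t_1+(1-t_0)(1-t_1)=1+t_0t_1$. Hence (12) is at least

$$1+w(k+1)+\big(w(k)-w(k+1)\big)t_0 .$$

The choice $(t_0,t_1)=(0,1)$ is feasible, with $\xi_1=1$ and $\xi_2=0$, and costs exactly $1+w(k+1)$. Every minimiser therefore has $t_0=0$, and $x(k+1)=1$.

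Starting from $x(0)=1$, the controller thus postpones action forever. Letting $k\to\infty$ in (2) would give $1\le\gamma(\varepsilon)$ for all small $\varepsilon>0$, which is impossible.

*Example 3 (an arbitrary terminal set is not enough).* Take $N=2$, $\mathbb X=\mathbb U=\mathbb W=[-1,1]$, $\mathbb X_f=\{0\}$, $Q=P=1$, $u_f=0$ and

$$f(x,u,w)=(1-x)(x^2+u^2).$$

Let $w\equiv0$ and $x(0)=-\varepsilon$ with $0<\varepsilon\le\frac12$. Every input gives $\xi_1>0$, so the constraint $\xi_2=0$ forces $\xi_1=1$. This is achieved by $v_0^2=(1+\varepsilon)^{-1}-\varepsilon^2\in(0,1)$. The problem is therefore feasible, and $x(1)=1$. Then (2) would give $1\le\beta(\varepsilon,1)$ for all small $\varepsilon>0$, which is impossible.

## VI. Conclusions

With exact preview, the disturbance term in the stage cost can be chosen to suit the analysis. Under the terminal conditions of [9], a negative term makes the selected plan at least as good as every shorter plan. Comparison with the tail of the previous plan gives recursive feasibility. When $Q>0$ and the terminal set is a neighbourhood of the origin, comparison with the empty plan gives the recursion $J_{k+1}\le\rho J_k+d_k$, and hence ISS. For other designs, ISS holds under the cost bounds (11) and can fail without them. Inexact preview is not covered, because the tail of a plan need not then remain feasible.

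## References

[1] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, pp. 789–814, 2000.

[2] J. B. Rawlings, D. Q. Mayne, and M. M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed. Nob Hill Publishing, 2020, ch. 2.

[3] Z.-P. Jiang and Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica*, vol. 37, pp. 857–869, 2001.

[4] D. Limon, T. Alamo, F. Salas, and E. F. Camacho, "Input to state stability of min–max MPC controllers for nonlinear systems with bounded uncertainties," *Automatica*, vol. 42, pp. 797–803, 2006.

[5] L. Magni, D. M. Raimondo, and R. Scattolini, "Regional input-to-state stability for nonlinear model predictive control," *IEEE Trans. Autom. Control*, vol. 51, pp. 1548–1553, 2006.

[6] M. Lazar, D. Muñoz de la Peña, W. P. M. H. Heemels, and T. Alamo, "On input-to-state stability of min–max nonlinear model predictive control," *Syst. Control Lett.*, vol. 57, pp. 39–48, 2008.

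[7] P. R. Baldivieso Monasterios and P. A. Trodden, "Model predictive control of linear systems with preview information: Feasibility, stability, and inherent robustness," *IEEE Trans. Autom. Control*, vol. 64, pp. 3831–3838, 2019.

[8] Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," arXiv:2106.10497, 2021.

[9] X. Fang and W.-H. Chen, "Model predictive control with preview: Recursive feasibility and stability," *IEEE Control Syst. Lett.*, vol. 6, 2022; arXiv version, February 2022.

[10] X. Fang, W.-H. Chen, and F. Liu, "An integrated model predictive control scheme with disturbance preview," Loughborough University Research Repository, item 20102606, 2022.

[11] A. Bahari Kordabad, R. Majumdar, S. Soudjani, and A. Taheri, "Rethinking terminal conditions in model predictive control with Lean verification," arXiv:2612.39465, 2026.

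[12] M. Diehl, R. Amrit, and J. B. Rawlings, "A Lyapunov function for economic optimizing model predictive control," *IEEE Trans. Autom. Control*, vol. 56, pp. 703–707, 2011.
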